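# Small Trembles, Evolving Aspirations, and Defection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two satisficing players with evolving aspirations repeatedly play a 2×2 game, as in Karandikar, Mookherjee, Ray and Vega-Redondo (1998), who conclude that slow updating of aspirations leads to cooperation. Keeping their order of limits, in which the tremble probability vanishes first, we ask how slow the updating must be. Take any Prisoner's Dilemma in which mutual defection yields a larger total payoff than unilateral defection. With slow updating, the players *defect* almost all the time if the size of aspiration trembles is at most an explicit constant times the speed of updating. The constant is sharp under a mild condition on inertia. We also refute those authors' conjecture that trembles in actions would give the same results as trembles in aspirations. Among Prisoner's Dilemmas in which mutual cooperation maximizes total payoff, action trembles and slow updating select cooperation if unilateral defection yields a larger total than mutual defection, and select defection otherwise. *JEL* Classification Numbers: C72, C73, D83.

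## 1. INTRODUCTION

Two players repeatedly play a symmetric 2×2 game. Each keeps her action when her payoff meets her aspiration, and may switch when it does not. Aspirations move toward realized payoffs at speed $1-\lambda$ and are occasionally perturbed. Karandikar, Mookherjee, Ray and Vega-Redondo [5], henceforth KMRV, introduced this model. Their main theorem states that if the perturbations are rare and $\lambda$ is close enough to 1, the players cooperate almost all the time, even in the Prisoner's Dilemma.

Two improvements of that theorem suggest themselves. KMRV allow arbitrarily small trembles, but fix their distribution before choosing $\lambda$. One may ask whether a single $\lambda$ serves for all small trembles. KMRV also conjecture that nothing changes if trembles affect actions instead of aspirations [5, footnote 5 and Section 6(b)].

Neither improvement is possible. Let $\sigma$ and $\delta$ be the payoffs to mutual cooperation and mutual defection. A lone defector gets $\theta$ and her partner gets 0. Let $\zeta$ be the maximal size of an aspiration tremble. Letting the tremble probability vanish first, as KMRV do, we prove the following (Theorem 1):

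*In a Prisoner's Dilemma with $\theta<2\delta$ and $\lambda$ close to 1, both players defect almost all the time whenever*
$$\zeta\le\kappa^*(1-\lambda),\qquad\text{where}\quad \kappa^*=\min\Big\{\delta,\ \frac{2\theta(2\delta-\theta)}{\delta}\Big\}.$$

This holds for every inertia function in KMRV's model. Under a mild condition on inertia, small trembles select cooperation as soon as $\zeta/(1-\lambda)$ exceeds $\kappa^*$ by any fixed margin. In these games, therefore, "sufficiently slow" means $1-\lambda<\zeta/\kappa^*$, to first order.

Action trembles turn out to be the case $\zeta=0$. In Prisoner's Dilemmas with $\theta\le2\sigma$ and slow updating, they select cooperation if $\theta>2\delta$ and defection if $\theta\le2\delta$ (Theorem 2). Thus *raising* the temptation payoff can turn long run defection into long run cooperation.

The model is in Section 2 and the results are in Section 3. Section 4 explains the arguments, Section 5 reviews earlier work, and Section 6 comments on scope. Proofs are in Section 7.

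## 2. THE MODEL

The game is

| | C | D |
|---|---|---|
| **C** | $(\sigma,\sigma)$ | $(0,\theta)$ |
| **D** | $(\theta,0)$ | $(\delta,\delta)$ |

Throughout, $\sigma>\delta>0$, $0\le\theta\le2\sigma$ and $\theta\notin\{\delta,\sigma\}$. The bound $\theta\le2\sigma$ says that mutual cooperation maximizes total payoff. The game is a Prisoner's Dilemma if $\theta>\sigma$ and has common interest if $\theta<\sigma$.

Action pairs are written $\omega\in\{CC,CD,DC,DD\}$, with payoff vector $\pi(\omega)$. Aspirations are $v=(\alpha,\beta)\in\Lambda^2$, where $\Lambda$ is a compact interval of length $W$ containing all payoffs in its interior. A *state* is a pair $s=(\omega,v)$.

### 2.1. The Model without Trembles

A player's *disappointment* at date $t$ is her aspiration minus her payoff. If it equals $a$, she repeats her action at $t+1$ with probability $p(a)$ and switches with probability $q(a)=1-p(a)$, independently of her partner.

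As in KMRV, the *inertia function* $p$ is continuous and nonincreasing, with $p(a)=1$ for $a\le0$. There are constants $\tilde p>0$ and $M<\infty$ such that $\tilde p\le p(a)<1$ and $q(a)\le Ma$ for $a>0$. Aspirations follow
$$v_{t+1}=\lambda v_t+\varepsilon\,\pi(\omega_t),\qquad \varepsilon\equiv1-\lambda\in(0,1).\tag{1}$$

The four *pure strategy states* (pss's) are the states $(\omega,\pi(\omega))$. We denote each by its action pair.

**PROPOSITION 1** (KMRV). *The untrembled process converges almost surely to a pss, whatever the initial state.*

### 2.2. The Model with Trembles

Each player trembles with probability $\eta$, independently across players and dates. We consider two specifications.

* *Aspiration trembles of size $\zeta>0$.* The quantity $\zeta Z$ is added to the player's updated aspiration, with reflection at the ends of $\Lambda$. Here $Z$ has a fixed continuous density that is positive exactly on $(-1,1)$, and $\zeta$ is less than the distance from the payoffs to the ends of $\Lambda$. This is an instance of KMRV's model.
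* *Action trembles.* The action chosen for the next date is reversed, and the reversed action becomes the player's current action. We label this specification $\zeta=0$.

In either case the process is Feller on a compact space, so it has an invariant distribution. Let $\mu^\eta$ be any such distribution.

## 3. MAIN RESULTS

The two specifications can be treated together. A *shock of size $z\ge0$* to a pss picks one player at random, reverses her action, and raises her aspiration by $z$. Let $r_z(\omega,\omega')$ be the probability that the untrembled process converges to the pss $\omega'$ after such a shock to the pss $\omega$.

**PROPOSITION 2.** *Fix $\lambda$ and $\zeta\ge0$. There is a probability measure $\nu$ on $[0,\zeta]$ such that the matrix $r=\int r_z\,\nu(dz)$ has a unique invariant distribution $\mu^*$, and $\mu^\eta\to\mu^*$ weakly as $\eta\downarrow0$.*

Say that $\omega$ is *selected* over a given range of tremble sizes if there are $c,\varepsilon_0>0$ such that
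$$\mu^*(\omega)\ge1-e^{-c/(1-\lambda)}$$
whenever $1-\lambda<\varepsilon_0$, $\zeta<\varepsilon_0$, and $\zeta$ lies in that range. The constants may depend on the payoffs, on $p$ and on the law of $Z$.

One statement requires that $q$ not be exponentially flat at zero:
$$\lim_{a\downarrow0}\,a\log q(a)=0.\tag{2}$$
This holds if $q(a)$ is at least some power of $a$ near zero.

**THEOREM 1.** *Suppose $\delta<\theta\le2\delta$, and let $\kappa^*=\min\{\delta,\,2\theta(2\delta-\theta)/\delta\}$.*

(a) *If $\sigma\le2\delta$, which is automatic in the Prisoner's Dilemma, then $DD$ is selected over the range $0\le\zeta\le\kappa^*(1-\lambda)$.*

(b) *If (2) holds, then for every $\gamma>0$, $CC$ is selected over the range $\zeta\ge(\kappa^*+\gamma)(1-\lambda)$.*

For example, let $(\theta,\sigma,\delta)=(5,4,3)$, assume (2), and let $\zeta$ and $1-\lambda$ be small. The players almost always defect if $\zeta\le3(1-\lambda)$, and almost always cooperate if $\zeta\ge3.01(1-\lambda)$.

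The second theorem classifies the games of Section 2 under action trembles. It does not assume (2).

**THEOREM 2.** *Suppose that trembles are in actions.*

(a) *If $\theta<\delta$ or $2\delta<\theta\le2\sigma$, then $CC$ is selected for every inertia function. In these games $CC$ is in fact selected over the whole range $\zeta\ge0$.*

(b) *If $\delta<\theta\le2\delta$ and $\sigma\le2\delta$, then $DD$ is selected for every inertia function.*

(c) *If $\delta<\theta\le2\delta<\sigma$, then $CC$ is selected for some inertia functions and $DD$ for others.*

## 4. INFORMAL DISCUSSION

(i) *Why defection is hard to leave.* In the Prisoner's Dilemma a lone defector is content, so cooperation can begin only when both players abandon $DD$ at once. Both aspirations must then exceed $\delta$.

Near $(\delta,\delta)$, one period of unilateral cooperation lowers the cooperator's aspiration by about $\varepsilon\delta$ and raises her partner's by about $\varepsilon(\theta-\delta)$. If $\theta>2\delta$, taking turns lifts both aspirations. If $\theta<2\delta$, each turn loses more than it gains, and the initial tremble must cover the loss. The constant $\kappa^*$ is the least loss, in units of $\varepsilon$, over all sequences of turns. Its two terms correspond to the sequences
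$$CD,\ DD,\ CC\qquad\text{and}\qquad CD,\ CD,\ DD,\dots,DD,\ DC,\ DD,\ CC.$$

(ii) *The remaining exit.* Closing this route does not settle the long run outcome. A player may cooperate alone forever out of inertia, and later trembles may lead from there to $CC$. A player whose disappointment starts at $a$ and decays geometrically never switches with probability about $e^{-K(a)/\varepsilon}$, where
$$K(a)=\int_0^a\frac{-\log p(u)}{u}\,du .$$
Leaving $CC$ is also exponentially unlikely, so two exponents must be compared. Lemmas 3 and 5 show that, below the threshold, the exponent for leaving $DD$ is at least $K(\delta)$.

(iii) *Why cooperation is easier to leave.* After a shock to $CC$, it is enough that the players never again cooperate simultaneously. If $\theta\le2\delta$, the excess of their average aspiration over $\delta$ then shrinks geometrically from $\sigma-\delta$, whatever else they do. The exponent of this event is less than $K(\sigma-\delta)$ (Lemma 6). In a Prisoner's Dilemma with $\theta\le2\delta$ we have $\sigma-\delta<\delta$. Defection therefore wins the comparison for every $p$.

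(iv) *The cooperative cases.* Here the passage from $DD$ to $CC$ has exponent zero, and we need an exponential bound on leaving $CC$. The difficulty is that one aspiration may linger above $\sigma$, giving the process very many chances to escape. Lemma 3 bounds the number of chances to reach an asymmetric pss. Lemma 4 constructs a curve that any path to $DD$ must cross, and from which a return to $CC$ is overwhelmingly likely.

## 5. RELATED LITERATURE

The model, the reduction to a chain on pss's, and the idea of a barrier in aspiration space are due to KMRV. Theorem 1 does not contradict their main theorem, since a fixed $\zeta$ eventually exceeds $\kappa^*(1-\lambda)$. We do not use that theorem. Chasparis, Arapostathis and Shamma [3] correct and extend the reduction, and prove selection of efficient outcomes in a class of many-player coordination games. Proposition 2 adapts the reductions in [3, 5] to cover action trembles.

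The closest antecedent of the boundary $\theta=2\delta$ is in Tanabe and Masuda [8, Section 3.2]. In a mainly numerical study of a related reinforcement model, they observe that one mistaken action can lift both aspirations above $\delta$ when, in our notation, $\delta<\lambda^2(\theta-\delta)$. The path in Lemma 7(ii) is a lengthened version of their mechanism. The new elements here are the exact threshold $\kappa^*$ and the exponential estimates that determine the long run distribution on both sides of it.

Posch, Pichler and Sigmund [7] study deterministic win-stay, lose-shift rules with adapting aspirations, and Masuda and Nakamura [6] simulate a stochastic variant with action errors. Cho and Matsui [4] take aspirations to be time averages and analyze the mean dynamics. In [4] and [7] cooperation requires that the temptation be not too large. The obstacle found here is a temptation that is too small.

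Bergin and Lipman [1] show that state-dependent mutation rates can change long run predictions. Our tremble probability is the same in every state. Lemma 1 is a version of a standard averaging argument in stochastic approximation; see Borkar [2].

## 6. EXTENSIONS AND CONCLUDING COMMENTS

(a) *Order of limits.* As in KMRV, $\eta$ vanishes first, so the process settles between trembles. Two trembles in quick succession can lead directly from $DD$ to $CC$. We make no claim about limits in which $\eta$ and $1-\lambda$ vanish together.

(b) *Rates.* The exponential order of the error cannot be improved. The proof of Proposition 2 gives $r(\omega,DD)\ge e^{-O(1/\varepsilon)}$ for every $\omega$, and inertia gives $1-r(DD,DD)\ge e^{-O(1/\varepsilon)}$. Hence both $1-\mu^*(CC)$ and $1-\mu^*(DD)$ are at least $e^{-O(1/\varepsilon)}$. In the Prisoner's Dilemma, the proof of Theorem 1(a) allows $c=K(\delta)-K(\sigma-\delta)$.

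(c) *Cases not covered.* We do not treat $\theta>2\sigma$, and we do not determine the threshold in Theorem 1 when (2) fails.

## 7. PROOFS

Put $\ell=-\log\lambda$, so that $\ell/\varepsilon\to1$, and let $\Pi(a)=\prod_{t\ge0}p(\lambda^ta)$. The function $K$ is continuous and strictly increasing, with $K(a)\le Ma/\tilde p$. Comparing a monotone sum with its integral gives
$$K(a)/\ell\ \le\ -\log\Pi(a)\ \le\ K(a)/\ell-\log\tilde p\qquad(a\ge0).\tag{3}$$

*Proof of Propositions 1 and 2.* From any state, the untrembled process has no further switch with probability at least $h=\Pi(W)^2>0$. The probability that a next switch occurs, but only after more than $n$ periods, is at most $2MW\lambda^n/\varepsilon$. So the probability of a switch after date $kn$ is at most
$$(1-h)^k+2kMW\lambda^n/\varepsilon,$$
uniformly in the initial state. This proves Proposition 1.

Let $P$ be the untrembled kernel and $R$ the kernel giving the limiting pss. The same bound shows that $P^tf\to Rf$ uniformly for continuous $f$. Since $P$ is Feller, $Rf$ is continuous.

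The trembled kernel is $(1-\phi)P+\phi Q^\eta$, where $\phi=1-(1-\eta)^2$. As $\eta\to0$, $Q^\eta$ converges uniformly in total variation to the Feller kernel $Q$ in which exactly one randomly chosen player trembles. Invariance and $PRf=Rf$ give $\mu^\eta Rf=\mu^\eta Q^\eta Rf$. A weak limit point $\mu$ of $\mu^\eta$ satisfies $\mu P=\mu$, hence $\mu R=\mu$, and hence $\mu QR=\mu$. In particular, it is concentrated on pss's.

For action trembles, $QR=r_0$ on pss's. After an aspiration tremble at a pss, only the trembler can make the first switch. If she never does, the process returns to the same pss. If she does so after $n\ge1$ periods, the result is a shock of size $\lambda^n\zeta Z$. The probability $\rho>0$ of a switch and the conditional law $\nu$ of this size are the same for every pss and either player. Thus $QR=(1-\rho)I+\rho r$. Considering only $n=1$ gives, for later use,
$$\nu([a,\zeta])\ge q(a)\,\mathrm{Prob}\{\lambda\zeta Z\ge a\}\qquad(a>0).\tag{4}$$

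After a shock to $CC$ or $DD$, the lone cooperator is disappointed by at least $\delta$, so $DD$ follows with probability at least $\tilde p\,q(\delta)$. A shock to an asymmetric pss produces $DD$ with probability $1/2$. Hence $r(\omega,DD)\ge\frac12\tilde p\,q(\delta)h$ for all $\omega$, and $r$ has a unique invariant distribution. ∎

From now on, "the process" is the untrembled process, $\varepsilon$ is sufficiently small, and $o(1)$ refers to $\varepsilon\to0$. We write
$$x=\alpha-\delta,\qquad y=\beta-\delta,\qquad g=\theta-\delta .$$

Let $\Gamma(v)$ be the $4\times4$ transition matrix of action pairs when aspirations are $v$. A *mean path* on $[0,T]$ consists of a Lipschitz function $v(u)\in\Lambda^2$ and measurable probability vectors $m(u)=(m_\omega(u))$ such that, almost everywhere,
$$\dot v=\sum_\omega m_\omega\pi(\omega)-v,\qquad m=m\,\Gamma(v).$$
It is *carried by* a set $F$ of states if, for almost every $u$, $m_\omega(u)>0$ implies $(\omega,v(u))\in F$.

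**LEMMA 1.** *Let $F$ be a closed set of states and let $B\subset\Lambda^2$ be compact. Suppose that no mean path on $[0,T]$ starting in $B$ is carried by $F$. Then there are $b,c>0$ such that, for small $\varepsilon$ and every initial state with $v_0$ within $b$ of $B$,*
$$\mathrm{Prob}\{s_t\in F\text{ for all }t\le T/\varepsilon\}\le e^{-c/\varepsilon}.$$

*Proof.* Let $e_t$ be the unit row vector indicating $\omega_t$. Then
$$Y_n=\varepsilon\sum_{t<n}\big(e_{t+1}-e_t\Gamma(v_t)\big)$$
is a martingale whose coordinates have increments bounded by $\varepsilon$. By the maximal form of Azuma's inequality, $\max_{n\le T/\varepsilon}\|Y_n\|_\infty\le b$ except with probability $8e^{-b^2/(2T\varepsilon)}$. It suffices to find $b$ such that, for $\varepsilon<b$, no sample path obeying this bound starts within $b$ of $B$ and stays in $F$ until date $T/\varepsilon$.

If there is no such $b$, take a sequence of these paths with $b,\varepsilon\to0$. Set $v^\varepsilon(u)=v_{\lfloor u/\varepsilon\rfloor}$ and $m^\varepsilon(u)=e_{\lfloor u/\varepsilon\rfloor}$. Along a subsequence, $v^\varepsilon$ converges uniformly to a Lipschitz function $v$ with $v(0)\in B$, and $m^\varepsilon$ converges weakly in $L^2$ to some $m$. We have
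$$v^\varepsilon(u)-v^\varepsilon(0)=\int_0^u\Big(\sum_\omega m^\varepsilon_\omega\pi(\omega)-v^\varepsilon\Big)+O(\varepsilon),$$
$$\int_0^um^\varepsilon\big(I-\Gamma(v^\varepsilon)\big)=Y_{\lfloor u/\varepsilon\rfloor}+O(\varepsilon),\qquad\int_0^T\sum_\omega m_\omega^\varepsilon\,\mathrm{dist}\big((\omega,v^\varepsilon),F\big)=0 .$$
Since $\Gamma$ and the distance are continuous, the limit $(v,m)$ is a mean path carried by $F$. This is a contradiction. ∎

For $x>0$, put $f(x)=q(x)/[q(x)+q(x+\delta)]>0$.

**LEMMA 2.** *Let $\theta>\delta$, and consider a mean path with $\alpha(0),\beta(0)>0$.*

(a) *On an interval where $m_{CC}=0$ a.e., we have $\min\{x,y\}\le0$ throughout and $m_{DD}\ge1/3$ a.e. Where $x>0$ on such an interval,*
$$\dot x=-x-\delta f(x),\qquad\dot y=-y+gf(x).\tag{5}$$
*The symmetric equations hold where $y>0$.*

(b) *If $\alpha,\beta\le\theta$ along the path, then $\dot\alpha\le\sigma+\delta/2-\alpha$ a.e., and likewise for $\beta$.*

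*Proof.* Payoffs are nonnegative, so $\alpha$ and $\beta$ stay positive. Under $m=m\Gamma(v)$, each player switches equally often in the two directions:
$$\begin{aligned}m_{DD}\,q(x)+m_{DC}\,q(\alpha-\theta)&=m_{CD}\,q(\alpha)+m_{CC}\,q(\alpha-\sigma),\\ m_{DD}\,q(y)+m_{CD}\,q(\beta-\theta)&=m_{DC}\,q(\beta)+m_{CC}\,q(\beta-\sigma).\end{aligned}\tag{6}$$

(a) The flow into $CC$ vanishes. Since $p>0$,
$$m_{DD}\,q(x)q(y)=m_{CD}\,q(\beta-\theta)=m_{DC}\,q(\alpha-\theta)=0 .$$
So (6) reduces to $m_{DD}q(x)=m_{CD}q(\alpha)$ and $m_{DD}q(y)=m_{DC}q(\beta)$. Monotonicity of $q$ gives $m_{CD},m_{DC}\le m_{DD}$. Hence $m_{DD}\ge1/3$ and $q(x)q(y)=0$. If $x>0$, then $q(y)=0$, so $m_{DC}=0$ and $m_{CD}=f(x)$. This gives (5).

(b) Here $q(\beta-\theta)=0$, so the second line of (6) gives $m_{DC}\le m_{DD}$. Player 1's mean payoff therefore exceeds $\sigma$ by at most
$$m_{DC}(\theta-\sigma)-m_{DD}(\sigma-\delta)\le m_{DC}(\theta-2\sigma+\delta)\le\delta/2.\qquad∎$$

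Call a state *proper* if both aspirations are nonnegative and every player using $C$ has aspiration at least $\delta$. A *spell* is a maximal run of consecutive dates with the same asymmetric action pair. Let $X$ be the event that some spell lasts forever, and $N$ the event that $CC$ is never played.

We will use the following observation. In the Prisoner's Dilemma, start from a proper state with $\alpha,\beta\le\theta$. Aspirations then stay at most $\theta$, so a lone defector never switches. Thus $CC$ is entered only from $DD$ with $x,y>0$, and
$$\alpha,\beta\ge\delta\quad\text{whenever }CC\text{ is played}.\tag{7}$$

**LEMMA 3.** (a) *If $\theta>\delta$, then $\mathrm{Prob}(X\cap N)\le e^{-(K(\delta)-o(1))/\varepsilon}$, uniformly over proper initial states.*

(b) *In the Prisoner's Dilemma there are $\gamma,c>0$ such that $\mathrm{Prob}(X)\le e^{-c/\varepsilon}$ for small $\varepsilon$ and all proper initial states with $\alpha,\beta\le\theta$ and $\alpha+\beta\le2\sigma+2\gamma$.*

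*Proof.* Let $S$ be the number of spells, counting in case (a) only those that precede the first play of $CC$.

Every counted spell begins in a proper state. Indeed, unless the spell begins at date 0, its cooperator has either just left $D$ or has just played $CC$. In the first case she was disappointed by a payoff of at least $\delta$, so her aspiration exceeds $\delta$. The second case arises only in (b), where (7) applies. Each counted spell therefore lasts forever with conditional probability at most $\Pi(\delta)$. The probability to be bounded is at most $\Pi(\delta)\,\mathrm E S$.

To bound $\mathrm ES$, note first that $n=\lceil1/\varepsilon\rceil$ periods after any proper state, aspirations lie in $B=\{v\in\Lambda^2:\alpha,\beta\ge\delta/3\}$. For if a player's aspiration is at least $\delta$ at some time in these periods, it ends at least at $\lambda^n\delta$. Otherwise she starts with $D$, remains satisfied, and ends at least at $(1-\lambda^n)\delta$. Both bounds exceed $\delta/3$, since $\lambda^n\to1/e$.

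(a) Fix $\gamma>0$. Let $G$ be the open set of states in which either $\omega=CC$, or $\omega=DD$ and $\max\{x,y\}<\gamma$. Consider a mean path from $B$ carried by the complement of $G$. By Lemma 2(a), it has $\max\{x,y\}\le We^{-u}$ and $m_{DD}\ge1/3$. This is impossible on $[0,T]$ if $We^{-T}<\gamma$.

By Lemma 1 there is an integer $L=O(1/\varepsilon)$ such that, from any proper state, $G$ is visited within $L$ periods with probability at least $1/2$. After such a visit, no further spell is counted with probability at least $\Pi(\gamma)^2$. Applying this at the start of the $k$th spell gives
$$\mathrm{Prob}\{S\ge k+L+1\mid S\ge k\}\le1-\Pi(\gamma)^2/2 .$$
Thus $\mathrm ES\le2(L+1)/\Pi(\gamma)^2$. By (3),
$$\varepsilon\log\mathrm{Prob}(X\cap N)\le-K(\delta)+2K(\gamma)+o(1),$$
and $\gamma$ is arbitrary.

(b) Choose $\gamma\in(0,2\delta/3)$ with $K(2\delta/3)+K(\gamma)<K(\delta)$. Now let $G$ consist of the states with $\omega=DD$ and $\max\{x,y\}<\gamma$, together with those with $\omega=CC$ and $\max\{\alpha,\beta\}<\sigma+2\delta/3$. Put $F=\{\alpha,\beta\le\theta\}\setminus G$.

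By Lemma 2(b), a mean path from $B$ carried by $F$ satisfies $\max\{\alpha,\beta\}<\sigma+2\delta/3$ after a bounded time. From then on $m_{CC}=0$, so as in (a) the path can continue only for a bounded time. Hence $G$ is again visited within $L=O(1/\varepsilon)$ periods with probability at least $1/2$.

Since $\theta\le2\sigma$, the inequality $\alpha+\beta\le2\sigma+2\gamma$ is preserved, so $\min\{\alpha,\beta\}\le\sigma+\gamma$. After the visit there is thus no further switch with probability at least $\Pi(2\delta/3)\Pi(\gamma)$. It follows that
$$\mathrm{Prob}(X)\le\frac{2(L+1)\,\Pi(\delta)}{\Pi(2\delta/3)\,\Pi(\gamma)},$$
and (3) completes the proof. ∎

**LEMMA 4.** *There are $z_0,c>0$ such that $1-r_z(CC,CC)\le e^{-c/\varepsilon}$ for small $\varepsilon$ and all $z\le z_0$. If $\theta<\sigma$ and $d\in(0,\sigma-\delta)$ is fixed, then $c$ can be chosen to depend on $p$ only through $\tilde p$ and $q(d)$.*

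*Proof.* By symmetry, start at $DC$ with aspirations $(\sigma+z,\sigma)$.

*Common interest.* Put $b=(\sigma-\delta-d)/2$, $k=1-\max\{\theta,\delta\}/\sigma$ and $z_0=kb$. Every action pair satisfies $\sigma-\pi^1\ge k(\sigma-\pi^2)$. Hence at all dates
$$\beta\le\sigma,\qquad\sigma-\alpha\ge k(\sigma-\beta)-z .$$

If the process does not converge to $CC$, there is a first date at which $\min\{\alpha,\beta\}\le\sigma-b$. Both aspirations are at most $\sigma$ from that date on, so any later play of $CC$ is permanent. They also remain at least $\delta+d$ for the next $\lfloor b/(\varepsilon W)\rfloor-1$ periods.

During that time, $DD$ follows an asymmetric pair with probability at least $\tilde p\,q(d)$, and $CC$ follows $DD$ with probability at least $q(d)^2$. Dividing the periods into blocks of two, the probability of avoiding $CC$ is at most $(1-\tilde p\,q(d)^3)^{b/(3\varepsilon W)}$.

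*Prisoner's Dilemma.* Take $z_0=\min\{\theta-\sigma,2\gamma\}$, with $\gamma$ from Lemma 3(b). That lemma bounds the probability of an asymmetric limit. It remains to consider convergence to $DD$.

For $a\in(0,\sigma-\delta)$, let $\psi$ be the solution on $[a,\infty)$ of the linear equation
$$\psi'(x)=\frac{\psi(x)-gf(x)}{x+\delta f(x)},\qquad\psi(a)=0 .$$
Its graph is the orbit of (5) that ends at $(a,0)$, and $\psi<0$ on $(a,\infty)$. Different values of $a$ give disjoint graphs, so we can fix $a$ with $\psi(g)\ne-\delta$. In the coordinates $(x,y)$, define
$$\mathcal D=\{\max\{x,y\}\le a\}\cup\{x\ge a,\ y\le\psi(x)\}\cup\{y\ge a,\ x\le\psi(y)\}.$$
Its boundary consists of the graph of $\psi$, the mirror image of that graph, and the set
$$J=\{\max\{x,y\}=a,\ \min\{x,y\}\ge0\}.$$

Aspirations stay in the convex hull $H$ of the four payoff vectors and $(\sigma+z_0,\sigma)$. Let $B=H\cap\partial\mathcal D$. The only points of $H$ with a zero aspiration are $(\theta,0)$ and $(0,\theta)$. By the choice of $a$, both aspirations are therefore positive on $B$.

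Let $F$ be the closed set of states with $v\in H$ for which
$$\omega=CC\quad\Longrightarrow\quad\min\{\alpha,\beta\}\ge\delta\ \text{ and }\ \max\{\alpha,\beta\}\ge\sigma .$$
We claim that no mean path from $B$ on $[0,\log(g/a)+1]$ is carried by $F$.

Suppose such a path starts on the graph of $\psi$, with $a<x\le g$. While $y<0$ it has $m_{CC}=0$, so by (5) it follows the graph. Since $\dot x\le-x$, it reaches $(a,0)$ by time $\log(g/a)$. The mirror case is the same. Every such path is therefore in $J$ at some time $u_0\le\log(g/a)$.

On a short interval after $u_0$ we have $\max\{\alpha,\beta\}<\sigma$, and so $m_{CC}=0$. Lemma 2(a) gives $\min\{x,y\}\le0$ on this interval. Up to symmetry, then, $y(u_0)=0$ and $x>0\ge y$ just after $u_0$. But (5) gives $\dot y>0$ there. This contradiction proves the claim.

A sample path that converges to $DD$ stays in $F$ forever, by (7) and because a play of $CC$ with both aspirations below $\sigma$ is permanent. It starts outside $\mathcal D$ and must enter $\mathcal D$. At the first entry it is within $O(\varepsilon)$ of $B$. Lemma 1, applied at that stopping time, gives the required bound. ∎

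The next lemma produces the constant $\kappa^*$. Note that $\theta(2\delta-\theta)=\delta^2-g^2$.

**LEMMA 5.** *Let $\delta<\theta\le2\delta$ and $z\le\min\{\kappa^*\varepsilon,g\}$. After a shock of size $z$ to $DD$, the pair $CC$ is never played.*

*Proof.* Until $CC$ is played, aspirations are at most $\theta$, so a lone defector never switches. Every finite spell is thus followed by $DD$, and $CC$ can only follow a play of $DD$ with $x,y>0$. Suppose that $\tau$ is the first date of such a play. Before $\tau$, the pair $(x,y)$ is updated to
$$(\lambda x,\lambda y)\ \text{ under }DD,\qquad(\lambda x-\varepsilon\delta,\ \lambda y+\varepsilon g)\ \text{ under }CD,\qquad(\lambda x+\varepsilon g,\ \lambda y-\varepsilon\delta)\ \text{ under }DC.$$

Since $DD$ preserves signs, date $\tau-1$ belongs to a spell. Name the players so that its pair is $CD$; the shocked player may be either one. Then $x_{\tau-1}>\varepsilon\delta$.

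Put $w=gx+\delta y$. Under $DD$ and $CD$, $w$ is multiplied by $\lambda$. Under $DC$ it becomes $\lambda w-\varepsilon(\delta^2-g^2)$. Since $g\le\delta$, we have $w\le\delta z$ at date 0, and hence at all dates up to $\tau$. Also $w_\tau>0$.

Let $t$ be the earliest date such that $DC$ is not played at any of $t,\dots,\tau-1$. Working backward gives $x_t>\varepsilon\delta$ and $w_t>0$. Because $x_0\le z\le\varepsilon\delta$, we have $t>0$. So a $DC$ spell occupies the dates $t-k,\dots,t-1$ for some $k\ge1$.

At the start of this spell $x\le0$. Indeed, either it starts at date 0, in which case $x_0=0$, or player 2 has just switched at a play of $DD$ before $\tau$, at which $y>0$ and therefore $x\le0$. Consequently $\varepsilon\delta<x_t\le k\varepsilon g$, which forces $k\ge2$. But then
$$0<w_t=\lambda^2w_{t-2}-(1+\lambda)\varepsilon(\delta^2-g^2)\le\lambda^2\big[\delta z-2\varepsilon(\delta^2-g^2)\big]\le0,$$
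a contradiction. ∎

Put $\bar q=1-\tilde p$. For $a,b\ge0$ define
$$V(a,b)=\int_0^1-\log\Big(1-\max\{\bar q\,q(ua),\ q(ub)\}\Big)\frac{du}{u}.$$
By dominated convergence $V$ is continuous, and $V(0,0)=0$.

**LEMMA 6.** *Let $\delta<\theta\le2\delta$. From any state with $\omega\ne CC$, $x+y\le2a$ and $\max\{\alpha,\beta\}\le\theta+b$,*
$$\mathrm{Prob}(N)\ge\tilde p\,e^{-V(a,b)/\ell}.$$
*Moreover, $V(a,b)<K(a)$ if $b<a$.*

*Proof.* Outside $CC$, total payoff is at most $2\delta$ and each payoff is at most $\theta$. So, as long as $CC$ has not been played,
$$\min\{x_t,y_t\}\le\tfrac12(x_t+y_t)\le\lambda^ta,\qquad\max\{\alpha_t,\beta_t\}-\theta\le\lambda^tb .$$
The conditional probability of $CC$ at $t+1$ is then at most $\bar q\,q(\lambda^ta)$ after $DD$, and at most $q(\lambda^tb)$ after an asymmetric pair. Therefore
$$\mathrm{Prob}(N)\ge\prod_{t\ge0}\Big(1-\max\{\bar q\,q(\lambda^ta),\,q(\lambda^tb)\}\Big).$$
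The integral comparison used for (3) gives the first assertion.

If $b<a$, the maximum in the definition of $V$ is at most $q(ua)$, and strictly less wherever $q(ub)<q(ua)$. This happens for some $u\in(0,1]$, since otherwise $q((b/a)^na)=q(a)>0$ for all $n$, contradicting continuity at 0. By continuity it happens on an interval, so $V(a,b)<K(a)$. ∎

**LEMMA 7.** *We have $r(DD,CC)\ge e^{-o(1)/\varepsilon}$, uniformly over $\zeta\le(\sigma-\delta)/2$, in each of the following cases:*

(i) *$\theta<\delta$;*

(ii) *$\theta>2\delta$;*

(iii) *$\delta<\theta\le2\delta$, condition (2) holds, and $\zeta\ge(\kappa^*+\gamma)\varepsilon$ for a fixed $\gamma>0$.*

*Proof.* Start at $CD$ with $(x,y)=(z,0)$. Each path below reaches $CC$ with both aspirations less than $\sigma$, and so converges to the $CC$ pss.

(i) The pair $CC$ follows immediately with probability at least $\tilde p\,q(\delta-\theta)$.

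(ii) Fix $h>0$ with $ge^{-h}>\delta$ and $gh<(\sigma-\delta)/2$, and put $n=\lceil h/\varepsilon\rceil$. Consider $n$ plays of $CD$, one of $DD$, $n$ of $DC$, one of $DD$, and then $CC$. At the first $DD$ we have $y=g(1-\lambda^n)$. At the second,
$$x\ge(g-\delta)(1-\lambda^n),\qquad y=(g\lambda^{n+1}-\delta)(1-\lambda^n),$$
and both are at most $z+g(1-\lambda^n)$.

All five switches occur at disappointments bounded away from zero as $\varepsilon\to0$. Each decision not to switch has probability at least $\tilde p$. The path thus has probability at least a constant times $\tilde p^{\,4n}$. Since $h$ can be arbitrarily small, the bound follows.

(iii) Put $\gamma'=\gamma/2$. By (4) and (2), $\nu$ gives mass at least $e^{-o(1)/\varepsilon}$ to shocks with $\kappa\equiv z/\varepsilon\ge\kappa^*+\gamma'$. Consider such a shock.

If $\kappa\ge\delta+\gamma'$, use the path $CD,DD,CC$. At the play of $DD$ we have $x\ge\gamma'\varepsilon/2$ and $y=g\varepsilon$.

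Otherwise $\kappa^*<\delta$. Then $\kappa^*=2(\delta^2-g^2)/\delta$ and $2g>\delta$. The expression $\xi(\kappa^*-2\delta)+g$ vanishes at $\xi=\delta/(2g)$. We can therefore fix $\xi\in(\delta/(2g),1)$ with
$$\xi(\kappa^*+\gamma'-2\delta)+g>0 .$$
Put $n=\lceil\log\xi/\log\lambda\rceil$. Use two plays of $CD$, $n$ of $DD$, one of $DC$, one of $DD$, and then $CC$.

The long run of $DD$ starts at $(x,y)=\varepsilon(\kappa-2\delta,\,2g)+O(\varepsilon^2)$. By (3) and $K(a)\le Ma/\tilde p$, the required decisions not to switch have joint probability bounded away from zero. At the final $DD$,
$$(x,y)=\varepsilon\big(\xi(\kappa-2\delta)+g,\ \ 2g\xi-\delta\big)+O(\varepsilon^2),$$
and both leading coefficients are positive and bounded away from zero.

On either path there are at most five switches, each at a disappointment of at least $c'\varepsilon$ for a fixed $c'>0$. The probability is at least a constant times $q(c'\varepsilon)^5$, which is $e^{-o(1)/\varepsilon}$ by (2). ∎

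Both theorems now follow from the balance equation
$$\sum_{\omega'\ne\omega}\mu^*(\omega')\,r(\omega',\omega)=\mu^*(\omega)\,[1-r(\omega,\omega)].\tag{8}$$
Write $A=\{CD,DC\}$.

*Proof of Theorems 1(a) and 2(b).* All shocks have size $z\le\kappa^*\varepsilon$. A shock to $DD$ or $CC$ produces a proper state. By Lemmas 5 and 3(a),
$$1-r(DD,DD)\le e^{-(K(\delta)-o(1))/\varepsilon}.\tag{9}$$

On the event $N\setminus X$ the process converges to $DD$. With probability $1/2$, a shock to $CD$ produces the proper state with actions $DD$ and aspirations $(z,\theta)$. Lemma 6 with $(a,b)=(z/2,0)$, together with Lemma 3(a), gives
$$r(CD,DD)=r(DC,DD)\ge e^{-o(1)/\varepsilon}.\tag{10}$$

Put $V_0=V(\sigma-\delta,(\sigma-\theta)^+)$. By Lemma 6 and $\sigma\le2\delta$,
$$V_0<K(\sigma-\delta)\le K(\delta).$$
After a shock to $CC$, Lemma 6 and continuity of $V$ give $\mathrm{Prob}(N)\ge e^{-(V_0+o(1))/\varepsilon}$. By Lemma 3(a), $\mathrm{Prob}(X\cap N)$ is exponentially smaller. Hence
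$$r(CC,DD)\ge e^{-(V_0+o(1))/\varepsilon}.\tag{11}$$
Substituting (9)–(11) into (8) with $\omega=DD$ yields
$$1-\mu^*(DD)\le e^{-(K(\delta)-V_0-o(1))/\varepsilon}.\qquad∎$$

*Proof of Theorems 1(b) and 2(a).* For small $\zeta$, Lemmas 4 and 7 and equation (8) with $\omega=CC$ give $\mu^*(DD)\le e^{-(c-o(1))/\varepsilon}$. It remains to bound $\mu^*(A)$.

If $\theta<\sigma$ and $\zeta\le\sigma-\theta$, a shock to the defector at an asymmetric pss produces $CC$ with both players satisfied. So $r(\omega,CC)\ge1/2$ for $\omega\in A$, and (8) gives
$$\mu^*(A)\le2e^{-c/\varepsilon}.\tag{12}$$

If $\theta>\sigma$ and $\zeta$ is small, Lemma 3(b) applies after a shock to $CC$, to $DD$, or to the cooperator at an asymmetric pss. Therefore $\mu^*(A)\le e^{-c/\varepsilon}+\mu^*(A)/2$ for some $c>0$, and (12) holds again. ∎

*Proof of Theorem 2(c).* Here $\theta<\sigma$ and $z=0$. Both examples have $\tilde p=1/2$.

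For defection, let $q(u)=\frac12\min\{u/a,1\}$ for $u\ge0$, where $0<a<\delta$. Then $K(\delta)\ge\log2\cdot\log(\delta/a)$. Fix $T>0$ with $e^{-T}(\sigma-\delta)<g$, and put $n=\lceil T/\varepsilon\rceil$.

After a shock to $CC$, the process moves to $DD$ and stays there for $n$ more periods with probability at least $4^{-n-1}$. At that point $x,y\le g\le\delta$, so Lemma 6 applies with parameters $(\delta,0)$. Since $1-q/2\ge\sqrt{1-q}$, we have $V(\delta,0)\le K(\delta)/2$. Choose $a$ so small that
$$V_1\equiv T\log4+K(\delta)/2<K(\delta).$$
By Lemma 3(a), (11) then holds with $V_1$ in place of $V_0$. The bounds (9) and (10) did not use $\sigma\le2\delta$. Hence $DD$ is selected.

For cooperation, fix $d\in(\delta,\sigma-\delta)$. Let $q$ interpolate linearly between $q(0)=0$, $q(\delta)=a\in(0,1/2)$ and $q(d)=1/2$, and let it be constant beyond $d$. The constant $c$ in Lemma 4, and hence in (12), does not depend on $a$. Since $K(\delta)\le2a$, we can choose $a$ with $K(\delta)<c$.

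After a shock to $DD$, the initial spell lasts forever with probability $\Pi(\delta)$. Hence $\mu^*(A)\ge\Pi(\delta)\,\mu^*(DD)$. By (3) and (12),
$$\mu^*(DD)\le e^{-(c-K(\delta)-o(1))/\varepsilon}.$$
Together with (12), this shows that $CC$ is selected. ∎
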